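# Approximating the Lagrangian Dual in Project Scheduling in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the resource constraints of a project are dualized, the remaining problem is a minimum cut problem in a time-expanded digraph. A good Lagrangian bound, however, requires many such cuts. We show that the entire search for multipliers can be carried out in time almost linear in the size of this digraph and of the resource data, for any fixed accuracy $\varepsilon$ and polynomially bounded integer data. Up to an inverse polynomial error, the resulting lower bound is at least the value of the time-indexed linear program with capacities enlarged by a factor of $1+\varepsilon$. Arbitrary time lags, start-time dependent costs, and time-varying resource profiles are allowed. For makespan minimization with ordinary precedence constraints, constant resource profiles and a sufficiently long horizon, and for the capacitated open-pit mining relaxation, we approximate the linear program with its true capacities. These results follow from a theorem on minimum cuts with any number of linear side constraints of arbitrary signs, which are met up to a small relative error in their coefficients.

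## 1 Introduction

In resource-constrained project scheduling, $n$ jobs have to be started within a time horizon $T$. They are linked by $m$ minimal and maximal time lags, and they share renewable resources of limited capacity. A standard lower bound on the cost of a schedule is the value of the time-indexed linear program, which coincides with the Lagrangian dual with respect to the resource constraints.

Möhring, Schulz, Stork, and Uetz (2003) showed that every Lagrangian subproblem is a minimum cut problem in a digraph with $O((n+m)T)$ arcs. They adjust the multipliers by subgradient steps, and they close by asking for a faster way to solve the resulting sequence of cut problems. A single cut can now be found in time almost linear in the size of the digraph (Chen et al. 2022). The length of the sequence has remained the obstacle: in the performance guarantees known to us, it grows polynomially with the instance, even for fixed accuracy.

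We remove this factor. Let $\rho$ be the number of constant pieces in the resource profiles of all jobs, and let $N=(n+m+\rho)T$. For polynomially bounded integer data, we compute multipliers and a fractional schedule in deterministic time
$$N^{o(1)}\Big((n+m)T+\frac{\rho T}{\varepsilon^2}\Big).$$
The fractional schedule obeys all time lags and exceeds no capacity by more than a factor of $1+\varepsilon$. Its cost is at most the Lagrangian bound of the multipliers, plus an inverse polynomial. The only alternative outcome is a proof that the linear program is infeasible. Note that the term $mT$, which accounts for the time lags, is not multiplied by any function of $\varepsilon$.

The algorithm never solves a Lagrangian subproblem to optimality. It moves a vector of node potentials along cuts of an auxiliary undirected graph, and it changes a multiplier whenever the slack of its constraint has changed noticeably. The cuts are supplied by a data structure of van den Brand et al. (2024). That data structure knows only about edges, whereas a resource constraint couples many of them. Our main observation resolves this mismatch. If the problem is made homogeneous and the coefficients are relaxed by a relative amount $\varepsilon$, then every feasible solution is a direction along which each slack grows by at least $\varepsilon$ times the total absolute change of its terms. A side constraint can therefore be represented by its individual terms, each of which is an edge.

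The result is a worst-case bound. It is pseudo-polynomial in $T$, like the formulation itself, and the factor $N^{o(1)}$ is large. We report no computational experiments.

The remainder has three parts, each opening with the related literature. Section 2 proves the theorem on minimum cuts with side constraints. Section 3 applies it to project scheduling. Section 4 explains why Lagrangian subproblems cannot be used as a black box, and why a polynomial dependence on $1/\varepsilon$ is to be expected.

## 2 Minimum Cuts with Side Constraints

For $K$ packing constraints over a polytope with a linear optimization oracle, price-directive methods need about $\varepsilon^{-2}$ times either $K$ or the width of the problem many oracle calls (Plotkin, Shmoys, and Tardos 1995; Garg and Könemann 2007). Bienstock and Iyengar (2006) reduce the dependence on the accuracy to $1/\varepsilon$ by a quadratic oracle, but a factor polynomial in the dimension remains.

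Almost-linear running times are known in three related settings. Young (2014) solves explicit mixed packing and covering programs, which contain no network. Li (2023) treats precedence constraints together with packing constraints whose coefficients are non-negative in the *cumulative* variables; renewable resources involve differences of these variables and are not of that form. Chen, Graur, and Sidford (2025) approximate directed multicommodity flows, with dependence $1/\varepsilon$, where each coupling constraint involves one variable from each of several separate networks.

Our method belongs to the $\ell_1$ potential reduction methods of Chen et al. (2022), in the cut version of van den Brand et al. (2024). From these papers we take the use of minimum ratio steps with lazily updated lengths. Logarithmic potentials for homogeneous programs go back to Karmarkar (1984). Adding a feasible solution to the current point, as a witness of progress, is familiar from packing and covering algorithms such as Young's. What is new here is the treatment of side constraints within this framework.

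### 2.1 Linear programming formulation

Let $D=(V,A)$ be a digraph with a source $a$ and a sink $b$. We assume that $A$ contains the arcs $(b,v)$ for all $v\ne b$ and $(v,a)$ for all $v\neq a$, and that $b$ is not reachable from $a$. Define
$$P:=\{z\in\mathbb R^V \mid z(a)=1,\ z(b)=0,\ z(u)\le z(v)\text{ for all }(u,v)\in A\}.$$
The vertices of $P$ are the incidence vectors of the node sets that contain $a$, do not contain $b$, and are left by no arc. Linear optimization over $P$ is thus a minimum cut problem (Picard 1976).

A *term* $i$ consists of a non-zero integer $r_i$ and two distinct nodes $u_i,v_i$ such that $v_i$ is reachable from $u_i$. We write $q_i(z):=z(v_i)-z(u_i)$, so that $q_i\ge0$ on $P$. A constant is expressed by a term with the nodes $b,a$. Given integer costs $c_v$ and disjoint non-empty sets $I_k$ of terms, we consider the problem
$$\text{minimize } c(z):=\sum_v c_vz(v)\quad\text{subject to}\quad f_k(z):=\sum_{i\in I_k}r_iq_i(z)\le0\ \ (k\in K),\qquad z\in P. \tag{1}$$
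For multipliers $\lambda\ge0$, the value
$$LB(\lambda):=\min_{z\in P}\Big(c(z)+\sum_{k\in K}\lambda_kf_k(z)\Big)$$
is a lower bound for (1). We measure the violation of constraint $k$ relative to $f_k^{\rm abs}(z):=\sum_{i\in I_k}|r_i|q_i(z)$. This is the componentwise error of Oettli and Prager (1964): we have $f_k(z)\le\varepsilon f_k^{\rm abs}(z)$ precisely if $z$ becomes feasible after each $r_i$ is changed by at most $\varepsilon|r_i|$. Let $M:=|A|+\sum_k|I_k|$.

**Theorem 1.** *Let tolerances $\varepsilon_k\in(0,1]$, $k\in K$, and $\delta\in(0,1]$ be given. Suppose that all $|c_v|$, $|r_i|$, $1/\varepsilon_k$, and $1/\delta$ are bounded by a polynomial in $M$. In deterministic time*
$$M^{o(1)}\Big(|A|+\sum_{k\in K}\frac{|I_k|}{\varepsilon_k^2}\Big)$$
*one can compute either multipliers $\lambda\ge0$ with $\sum_k\lambda_kf_k>0$ on $P$, so that (1) is infeasible, or a point $z\in P$ and multipliers $\lambda\ge0$ with*
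$$f_k(z)\le\varepsilon_kf_k^{\rm abs}(z)+\delta\quad(k\in K),\qquad c(z)\le LB(\lambda)+\delta. \tag{2}$$

The theorem is proved in Section 2.4 with the help of five lemmas.

### 2.2 Dynamic minimum ratio cuts

Consider a connected undirected graph on $V$ with $M$ edges $i=\{u_i,v_i\}$. It carries lengths $\ell_i>0$, a vector $g\in\mathbb R^V$ whose entries sum to zero, and potentials $z\in\mathbb R^V$. For $d\in\mathbb R^V$, let
$$\|d\|:=\sum_i\ell_i|q_i(d)|.$$
The only substantial external result that we use is the min-ratio cut data structure of van den Brand et al. (2024). We state it in our notation, with the sign of $g$ reversed.

**Theorem 2** (van den Brand et al. 2024). *Suppose that all lengths stay between $M^{-O(1)}$ and $M^{O(1)}$. There is a number $\gamma=M^{o(1)}$, $\gamma\ge1$, such that for any threshold $\theta>0$ a deterministic data structure, initialized in time $\gamma M$, supports the following operations in amortized time $\gamma$ each.*

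- *Update. Give an edge a new length, or add a number to one entry of $g$ and subtract it from another.*
- *Query. Return the difference of the potentials of two nodes.*
- *Find. Return numbers $\Gamma\ge0$ and $\Lambda>0$ such that $g\cdot d\le\gamma(\Gamma/\Lambda)\|d\|$ for all $d\in\mathbb R^V$, and such that an implicitly stored set $X\subset V$ has $g\cdot\mathbf 1_X=\Gamma$ and $\|\mathbf 1_X\|\le\Lambda$.*
- *Move. Given $0<\tau\le\theta/\Lambda$, add $\tau\mathbf 1_X$ to $z$. Return a list containing every edge $i$ for which $\ell_iq_i(z)$ has changed by at least $\theta$ since $i$ was last listed or last given a length.*

The number $\gamma$ does not depend on $\theta$, which merely fixes the unit in which potentials are measured. Parallel edges can be subdivided. Long sequences of operations are handled by rebuilding the structure, and listing all edges, after every $M$ operations.

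### 2.3 The algorithm

We describe a procedure for a given cost threshold $C$. It finds either multipliers with $LB(\lambda)\ge C$ or an almost feasible point of cost at most $C+\delta$.

Round $\delta$ and all $\varepsilon_k$ down to powers of two. For every arc $(u,v)\in A$, add the *arc constraint* $-(z(v)-z(u))\le0$, which has one term and tolerance $1$. From now on, sums over $k$ include the arc constraints. There are then $M$ terms, and they are the edges of the graph in Theorem 2.

We drop the condition $z(a)=1$ and let $z$ range over $\mathbb R^V$. All functions below depend only on differences of potentials, so we may always assume $z(b)=0$. Define the weight and the relaxed slack of constraint $k$, and the slack of the objective, by
$$\mu_k:=\frac{|I_k|}{\varepsilon_k^2},\qquad s_k(z):=\sum_{i\in I_k}(\varepsilon_k|r_i|-r_i)\,q_i(z),\qquad \sigma(z):=Cz(a)-c(z).$$
With $s^+:=\max\{s,0\}$ and $s^-:=\max\{-s,0\}$, let $\beta(s):=\ln(1+s^+)-s^-$. This function is differentiable, with $\beta'(s)=1/(1+s^+)$. The algorithm increases
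$$\Phi(z):=\sum_k\mu_k\,\beta(s_k(z))+\eta\,\sigma(z).$$

*Parameters.* Let $\widetilde M:=\sum_k\mu_k$. Let $W=M^{O(1)}$ be an integer that is at least $\widetilde M$, $1/\delta$, $1+\sum_v|c_v|$, and $\sum_{i\in I_k}|r_i|$ for all $k$. The threshold $C$ will be a multiple of $\delta$ with $|C|\le W$. Let $\theta$ and $\eta$ be the largest powers of two with
$$\theta\le\frac1{64\gamma},\qquad \eta\le\frac{\delta}{80W^2}.$$
Choose $U=M^{O(1)}$ so large that
$$H:=\widetilde M\,\lceil\ln(1+32WU)\rceil\le\eta^2U,$$
and put $Q:=2H/\theta^2$.

*Stored values.* For each term we store an estimate $\hat q_i$ of $q_i(z)$. For each constraint we store the resulting estimate $\hat s_k:=\sum_{i\in I_k}(\varepsilon_k|r_i|-r_i)\hat q_i$, a reference value $\bar s_k$, and a price $y_k>0$. The lengths and the vector $g$ are determined by
$$\ell_i:=\varepsilon_k\mu_ky_k|r_i|\quad(i\in I_k),\qquad g\cdot d:=\sum_k\mu_ky_ks_k(d)+\eta\,\sigma(d). \tag{3}$$
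To *refresh* constraint $k$, we set $\hat q_i:=q_i(z)$ for all $i\in I_k$ and $\bar s_k:=\hat s_k$, and we choose $y_k$ with
$$|y_k(1+\bar s_k^+)-1|\le\varepsilon_k\theta. \tag{4}$$
We then update the lengths of its terms, and $g$, according to (3). This takes $O(|I_k|)$ operations.

*Iteration.* Start with $z=0$, refresh all constraints, and repeat the following steps.

1. Call Find. If $\Gamma<\Lambda/\gamma$, stop and return $\lambda_k:=\mu_ky_k/\eta$, $k\in K$.
2. Call Move, where $\tau$ is the largest power of two not exceeding $\theta/\Lambda$.
3. For each listed term $i$, set $\hat q_i:=q_i(z)$ and adjust $\hat s_k$. Refresh every constraint with $y_k|\hat s_k-\bar s_k|>\varepsilon_k\theta$.
4. If $z(a)\ge U$, or if $Q$ moves have been made, stop and return $z$.

### 2.4 Analysis

The first lemma contains the observation described in the introduction.

**Lemma 1.** *If the algorithm stops in Step 1, then $LB(\lambda)\ge C$.*

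*Proof.* In this case $g\cdot d\le\|d\|$ for all $d$. Let $d\in P$. All $q_i(d)$ are non-negative, so $\|d\|=\sum_k\varepsilon_k\mu_ky_kf_k^{\rm abs}(d)$. Since $s_k=\varepsilon_kf_k^{\rm abs}-f_k$, we get from (3) that
$$g\cdot d=\|d\|-\sum_k\mu_ky_kf_k(d)+\eta\,(C-c(d)).$$
Hence $c(d)+\sum_k(\mu_ky_k/\eta)f_k(d)\ge C$. The arc constraints have $f_k(d)\le0$, so the inequality remains true when they are omitted. $\square$

The definition of the lengths gives, for every vector $d$ and every constraint $k$,
$$y_k|s_k(d)|\le2\sum_{i\in I_k}y_k|r_i|\,|q_i(d)|=\frac{2\varepsilon_k}{|I_k|}\sum_{i\in I_k}\ell_i|q_i(d)|. \tag{5}$$
The same estimate holds if the $q_i(d)$ are replaced by arbitrary numbers.

**Lemma 2.** *Every move increases $\Phi$ by at least $\theta^2$.*

*Proof.* Let $d=\tau\mathbf 1_X$ be the move. Then $\|d\|\le\theta$, and $g\cdot d=\tau\Gamma\ge\theta/(2\gamma)\ge32\theta^2$.

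Before the move, we have $\ell_i|q_i(z)-\hat q_i|\le\theta$ for all terms. By (5), this implies $y_k|s_k(z)-\hat s_k|\le2\varepsilon_k\theta$. Step 3 ensures $y_k|\hat s_k-\bar s_k|\le\varepsilon_k\theta$, and (5) gives $y_k|s_k(d)|\le2\varepsilon_k\theta$. Together with (4), every $s$ between $s_k(z)$ and $s_k(z+d)$ therefore satisfies
$$|y_k(1+s^+)-1|\le6\varepsilon_k\theta. \tag{6}$$
As $\theta\le1/64$, it follows that $|\beta'(s)-y_k|\le7\varepsilon_k\theta y_k$. The mean value theorem and (5) now yield
$$\Phi(z+d)-\Phi(z)\ \ge\ g\cdot d-7\theta\sum_k\varepsilon_k\mu_ky_k|s_k(d)|\ \ge\ g\cdot d-14\theta\|d\|\ \ge\ 18\theta^2. \qquad\square$$

In particular, $\Phi(z)\ge0$ throughout. We next control the size of $z$. Write $h:=z(a)$ and $Z:=\max_v|z(v)|$, and let $\nu:=\sum_ks_k(z)^-$ be the total violation. By the choice of $W$,
$$|s_k(z)|\le4WZ,\qquad|\sigma(z)|\le2WZ. \tag{7}$$

**Lemma 3.** *After every move, $Z\le8U$ and*
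$$\nu+\Phi(z)\le H+\eta\,\sigma(z),\qquad Z\le h^++\nu,\qquad Z\le2(h^++H). \tag{8}$$

*Proof.* We use induction. Before a move we have $h<U$. Since $H\le U$, the last inequality in (8) gives $Z\le4U$ at that time; before the first move, $Z=0$.

Consider the arc constraint $k$ of $(b,v)$. It has $s_k(z)=2z(v)$, and its term has length $y_k$. By (6), $y_k\ge1/(2+4Z)$. The move thus changes $z(v)$ by at most $\theta/y_k\le\theta(2+16U)\le U$. Hence $Z\le8U$ after the move.

By (7), we then have $\sum_k\mu_k\ln(1+s_k(z)^+)\le H$. Because all $\mu_k\ge1$, the definition of $\Phi$ gives the first inequality in (8). The arc constraints of $(b,v)$ and $(v,a)$ show that $-\nu\le z(v)\le h+\nu$, which is the second inequality. Finally,
$$Z\le h^++\nu\le h^++H+2W\eta Z\le h^++H+Z/2. \qquad\square$$

By Lemma 3, (4), and (7), all prices and lengths stay between $M^{-O(1)}$ and $M^{O(1)}$. Thus Theorem 2 applies throughout.

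**Lemma 4.** *If the algorithm stops in Step 4, one can compute in time $O(M)$ from its final potentials a point $z^\circ\in P$ with $c(z^\circ)\le C+\delta$ and $f_k(z^\circ)\le\varepsilon_kf_k^{\rm abs}(z^\circ)+\delta$ for all $k$.*

*Proof.* We first show that
$$h>0,\qquad \nu\le16W\eta h,\qquad \sigma(z)\ge-\eta h. \tag{9}$$
Suppose that $h\ge U$. Then $H\le\eta^2h$, and (8) gives $Z\le4h$. It also gives $\eta\sigma(z)\ge-H\ge-\eta^2h$ and $\nu\le H+2W\eta Z\le16W\eta h$.

Otherwise $Q$ moves have been made, and $\Phi(z)\ge2H$ by Lemma 2. Then (8) gives $\nu+H\le\eta\sigma(z)\le2W\eta Z$. In particular, $\sigma(z)>0$, $Z>0$, and $\nu\le Z/2$. From $Z\le h^++\nu$ we get $Z\le2h^+$. Hence $h>0$ and $\nu\le4W\eta h$. This proves (9).

Let $\tilde z:=z/h$ and $\xi:=16W\eta$. The violations of the inequalities $\tilde z(u)\le\tilde z(v)$, $(u,v)\in A$, sum to at most $\xi$. Thus $\tilde z(u)\le\tilde z(v)+\xi$ whenever $v$ is reachable from $u$. Set $z^\circ(u):=1$ if $u$ is reachable from $a$, and otherwise
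$$z^\circ(u):=\max\big\{0,\ \min\{\tilde z(v)\mid v\text{ is reachable from }u\}\big\}.$$
Here every node counts as reachable from itself. These values can be computed in linear time from the strong components of $D$. We have $z^\circ\in P$ and $|z^\circ(u)-\tilde z(u)|\le\xi$ for all $u$. Consequently,
$$s_k(z^\circ)\ge-\xi-4W\xi\ge-80W^2\eta\ge-\delta,\qquad c(z^\circ)\le C+\eta+W\xi\le C+\delta. \qquad\square$$

**Lemma 5.** *The procedure runs in time $M^{o(1)}\widetilde M$.*

*Proof.* There are at most $Q=O(\gamma^2\widetilde M\log M)$ moves. Charge each term $i$ the amount $\ell_i|q_i(d)|$ for a move $d$. The total charge is at most $Q\theta$.

Between two consecutive refreshes of constraint $k$, the lengths of its terms do not change. At the first of them, $\hat s_k=\bar s_k$. At the second, $y_k|\hat s_k-\bar s_k|>\varepsilon_k\theta$. By (5), the terms of $I_k$ have been charged more than $|I_k|\theta/2$ in the meantime. The sum of $|I_k|$ over all refreshes in Step 3 is therefore at most $2Q$.

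Hence there are $O(M+Q)$ updates, finds, and moves. The lists returned by the moves have total length $O(\gamma(M+Q))$, and each listed term costs one query. In Step 3, only constraints with a listed term need to be tested.

It remains to bound the word length. Condition (4) can be met by a multiple of a fixed power of two of size $M^{-O(1)}$. Whenever we move, $\Lambda\le\gamma\Gamma\le M^{O(1)}$, so $\tau$ is a multiple of such a power as well. All stored numbers thus have $O(\log M)$ bits. $\square$

*Proof of Theorem 1.* Halve $\delta$, and run the procedure for $C=W$. If it stops in Step 1, then $LB(\lambda)\ge W>\max_{z\in P}c(z)$, and hence $\sum_k\lambda_kf_k>0$ on $P$.

Otherwise Lemma 4 gives a point for $C=W$, while $\lambda=0$ satisfies $LB(\lambda)\ge-W$. Bisection over the multiples of $\delta$ finds two consecutive thresholds such that we have multipliers for the smaller one and a point for the larger one. By Lemmas 1 and 4, they satisfy (2) for the original $\delta$. There are $O(\log M)$ runs, and Lemma 5 gives the time bound. $\square$

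### 2.5 Additional remarks

Theorem 1 also covers the linear relaxation of the directed minimum cut problem with many budgets, that is, with constraints $\sum_{(u,v)}r_{k,uv}(z(u)-z(v))^+\le R_k$ where $r_{k,uv}\ge0$. For each pair $(u,v)$, introduce a new node $v'$ and the arcs $(u,v')$ and $(v,v')$. Then $z(v')-z(v)\ge(z(u)-z(v))^+$, equality is attainable, and the left-hand side is a term.

If $A$ contains only the mandatory arcs, then $P$ is a cube and (1) is an arbitrary linear program with bounded variables. The dependence $\varepsilon^{-2}$ is then the same as in Young's (2014) algorithm for mixed packing and covering.

## 3 Lower Bounds for Resource-Constrained Project Scheduling

The time-indexed formulation is due to Pritsker, Watters, and Wolfe (1969). Its strong form and the Lagrangian relaxation were proposed by Christofides, Alvarez-Valdés, and Tamarit (1987), and the digraph below is essentially that of Möhring et al. (2003).

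The same linear program is central to open-pit mine planning. Chicoisne et al. (2012) solve it exactly by parametric closure computations when there is one capacity constraint per period. For several constraints, Bienstock and Zuckerberg (2010) combine minimum cuts with aggregated master problems. Their method works well in practice, also for project scheduling (Muñoz et al. 2018), but we know of no comparable bound on its number of iterations.

### 3.1 Time-indexed formulation

Let $J=\{1,\dots,n\}$ be the set of jobs. Job $j$ must start at an integer time $S_j$ in a window $[t_j^-,t_j^+]\subseteq[0,T]$, where $T\geq1$. It costs $w_{jt}\in\mathbb Z$ if it starts at time $t$. Each of the $m$ time lags $(i,j)\in L$ requires $S_j\ge S_i+d_{ij}$, with $d_{ij}$ an integer of either sign. We assume that a time-feasible schedule exists.

Resource requirements are given by $\rho$ *tasks*. A task $(j,k,o,o',r)$ states that job $j$ uses $r>0$ units of resource $k$ in the periods $S_j+o,\dots,S_j+o'-1$. A job with processing time $p_j$ and constant requirements has one task $(j,k,0,p_j,r_{jk})$ for each resource that it uses. Capacities $R_{kt}\ge1$ are imposed for some set of pairs $(k,t)$ with $0\le t\le T$; resources without tasks are ignored. All these numbers are integers.

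With variables $x_{jt}\ge0$ that vanish outside the windows, the linear program is
$$\begin{aligned}
\text{minimize}\quad& w(x)=\sum_j\sum_tw_{jt}x_{jt}\\
\text{subject to}\quad&\sum_tx_{jt}=1,&&j\in J,&&(10)\\
&\sum_{s\ge t}x_{is}+\sum_{s<t+d_{ij}}x_{js}\le1,&&(i,j)\in L,\ t=0,\dots,T,&&(11)\\
&\operatorname{load}_{kt}(x)\le R_{kt},&&\text{for all given }(k,t),&&(12)
\end{aligned}$$
where $\operatorname{load}_{kt}(x)$ is the sum of $r\sum_{s=t-o'+1}^{t-o}x_{js}$ over all tasks $(j,k,o,o',r)$ of resource $k$. Let $LP(\varepsilon)$ be the optimal value when all capacities are multiplied by $1+\varepsilon$. Let $LB(\lambda)$ be the value of the Lagrangian subproblem obtained by dualizing (12) with the true capacities.

### 3.2 Lagrangian relaxation

**Theorem 3.** *Let $N=(n+m+\rho)T$ and $\varepsilon,\delta\in(0,1]$. Suppose that the absolute values of all data, $1/\varepsilon$, and $1/\delta$ are bounded by a polynomial in $N$. In deterministic time*
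$$N^{o(1)}\big((n+m)T+\rho T/\varepsilon^2\big)$$
*one can either prove that (10)–(12) has no non-negative solution, or compute multipliers $\lambda\ge0$ and a solution $x\ge0$ of (10) and (11) with*
$$\operatorname{load}_{kt}(x)\le(1+\varepsilon)R_{kt}\ \text{ for all given }(k,t),\qquad w(x)\le LB(\lambda)+\delta.$$
*In the second case, $LP(\varepsilon)-\delta\le LB(\lambda)\le LP(0)$.*

*Proof.* Introduce a node $v_{jt}$ for $t_j^-<t\le t_j^+$. Let $v_{jt}$ stand for $a$ if $t\le t_j^-$, and for $b$ if $t>t_j^+$. Besides the mandatory arcs, $D$ has the arcs $(v_{j,t+1},v_{jt})$ for all jobs and $(v_{it},v_{j,t+d_{ij}})$ for all time lags, $t=0,\dots,T$. Loops are discarded. Then $|A|=O((n+m)T)$.

The substitution $z(v_{jt})=\sum_{s\ge t}x_{js}$ maps the non-negative solutions of (10) and (11) bijectively to $P$, and it turns $w(x)$ into a linear function with integer coefficients. Since $P$ is non-empty, $b$ is not reachable from $a$.

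A task contributes
$$r\,\big(z(v_{j,t-o'+1})-z(v_{j,t-o+1})\big)$$
to $\operatorname{load}_{kt}$. This is a single term, whatever the duration of the task, or it is identically zero and can be omitted. The capacity is one further term. Thus the constraints (12) have $O(\rho T)$ terms in total.

Apply Theorem 1 with tolerances $\varepsilon/4$ and with $\min\{\delta,\varepsilon/4\}$ in place of $\delta$. (If necessary, repeat arcs so that $M$ is of order $N$.) Inequality (2) reads
$$\operatorname{load}_{kt}-R_{kt}\le\tfrac\varepsilon4(\operatorname{load}_{kt}+R_{kt})+\tfrac\varepsilon4.$$
As $R_{kt}\ge1$, this implies $\operatorname{load}_{kt}\le R_{kt}(1+\varepsilon/2)/(1-\varepsilon/4)\le(1+\varepsilon)R_{kt}$. The last claim follows from $LP(\varepsilon)\le w(x)$ and weak duality. $\square$

For fixed $\varepsilon$ and a bounded number of tasks per job, the running time is almost linear in the size of the digraph of a single Lagrangian subproblem.

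### 3.3 Bounds for the true capacities

The enlargement of the capacities can be removed whenever there is a fractional schedule with spare capacity and moderate cost. The assumptions of Theorem 3 remain in force in this subsection.

**Lemma 6.** *Let $x^0\ge0$ satisfy (10), (11), and $\operatorname{load}_{kt}(x^0)\le(1-\kappa)R_{kt}$ for all given $(k,t)$, where $\kappa>0$. Put $E:=(\varepsilon/\kappa)(w(x^0)-LP(0))+\delta$. Then the output of Theorem 3 satisfies $LB(\lambda)\ge LP(0)-E$. Moreover, a convex combination of $x$ and $x^0$ satisfies (10)–(12) and costs at most $LP(0)+E$.*

*Proof.* Let $\pi:=\varepsilon/(\varepsilon+\kappa)$ and $x':=(1-\pi)x+\pi x^0$. Since $(1-\pi)(1+\varepsilon)+\pi(1-\kappa)=1$, the point $x'$ is feasible. From $w(x')\ge LP(0)$ we get
$$LB(\lambda)+\delta\ge w(x)\ge LP(0)-\frac{\varepsilon}{\kappa}\big(w(x^0)-LP(0)\big).$$
The bound on $w(x')$ follows from $w(x)\le LP(0)+\delta$ and $\pi\le\varepsilon/\kappa$. $\square$

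Consider first the classical makespan problem. It has ordinary precedence constraints, constant requirements $r_{jk}$, constant capacities $R_k$ in all periods, and windows $[0,T-p_j]$. An artificial job $n$ succeeds all others, and the objective is its start time. Let $CP$ be the length of a critical path, and let $RB:=\max_k\sum_jr_{jk}p_j/R_k$. We assume $RB>0$.

**Corollary 1.** *For the classical makespan problem with $T\ge CP+2RB$, one can compute, within the time bound of Theorem 3, a feasible solution of the linear program of value at most $(1+\varepsilon)LP(0)$ and multipliers with $LB(\lambda)\ge(1-\varepsilon)LP(0)$.*

*Proof.* Let $B:=\lceil2RB\rceil$. Let $x^0$ be the average of the earliest start schedule shifted by $0,\dots,B-1$. These schedules fit into the horizon. Job $j$ covers any given period in at most $p_j$ of them, so $x^0$ uses at most half of each capacity. Its cost is at most $CP+RB$.

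A feasible $x$ is a convex combination of time-feasible schedules. Hence $w(x)\ge CP\ge1$. In each of these schedules, all work is done before job $n$ starts. For a resource $k$ attaining $RB$, we therefore have
$$R_k\,RB\cdot w(x)\ \ge\ \sum_t(t+1)\operatorname{load}_{kt}(x)\ \ge\ R_k\,RB^2/2.$$
The second inequality holds because a total load of $R_k\,RB$ is spread with at most $R_k$ per period. Thus $LP(0)\ge RB/2$, and $w(x^0)\le3LP(0)$.

Lemma 6 with $\kappa=1/2$ and $\delta=\varepsilon$ gives $E\le5\varepsilon LP(0)$. It remains to replace $\varepsilon$ by $\varepsilon/5$. $\square$

In capacitated open-pit mining, the jobs are blocks with unit processing times and time lags of length zero. Their profits $-w_{jt}$ may have either sign. Any number of capacities is imposed in each period $t<T$. A block that stays in the ground is assigned to period $T$, which has no profit and no capacity constraints.

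**Corollary 2.** *Let $\Pi$ be the optimal profit of the linear relaxation of capacitated open-pit mining. Within the time bound of Theorem 3, one can compute a feasible fractional plan of profit at least $(1-\varepsilon)\Pi-\delta$ and a Lagrangian upper bound of at most $(1+\varepsilon)\Pi+\delta$.*

*Proof.* Apply Lemma 6 to the plan $x^0$ that extracts nothing. Here $\kappa=1$ and $w(x^0)-LP(0)=\Pi$. $\square$

### 3.4 Further constraints

Both families of valid inequalities used by Möhring et al. (2003) fit into Theorem 3. The strengthened resource constraints add $R_{kt}\sum_{s\le t}x_{ns}$ to the load, which is one more term per constraint. A set of jobs that pairwise cannot overlap is one more resource of capacity one.

Lower limits on the use of a resource, and prescribed ratios between the uses of two resources, lead to terms of both signs. They are covered by Theorem 1, with the error measured as in (2).

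## 4 Limits of Lagrangian Computations

Klein and Young (2015) prove lower bounds on the number of iterations of Dantzig–Wolfe methods for general packing problems. The following elementary observation shows that a similar obstacle arises for very simple projects, even if only a lower bound is wanted.

Call a method *black-box* if it learns about the costs only by submitting multipliers and receiving an optimal schedule of the Lagrangian subproblem and its value, with ties broken in favor of early start times. In their standard forms, subgradient, bundle, and cutting plane methods are of this kind.

**Observation 1.** *There are instances with one resource, $T=4n-1$, and $LP(0)=n/2$ on which every randomized black-box method needs $\Omega(T/\log T)$ subproblems in the worst case to find, with probability at least $1/2$, multipliers with $LB(\lambda)>0$.*

*Proof.* Let $n$ be even. Take $n$ unit jobs without time lags, each of which needs the one available unit of the resource. Choose a uniformly random set $Y$ of $n/2$ start times. Let $w_{jt}=0$ for $t\in Y$ and $w_{jt}=1$ otherwise. Then $LP(0)=n/2$.

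We have $LB(\lambda)=n\omega-\sum_t\lambda_t$, where $\omega:=\min_t(w_{1t}+\lambda_t)$. If $LB(\lambda)>0$, then $\omega>0$, and fewer than $n$ entries of $\lambda$ are at least $\omega$. These include all entries in $Y$. So $Y$ lies among the positions of the $n$ largest entries of $\lambda$. For a fixed $\lambda$, this has probability at most $4^{-n/2}=2^{-n}$.

Every subproblem starts all jobs at the same time $t$, and its answer is determined by $t$ and $w_{1t}$. For fixed random bits, a method that solves $q$ subproblems thus has at most $(8n)^q$ possible outputs. Hence $(8n)^q2^{-n}\ge1/2$. $\square$

High accuracy, on the other hand, is as hard as general linear programming.

**Observation 2.** *Suppose that Theorem 3 held with running time $N^{1+o(1)}\varepsilon^{-o(1)}$. Then every feasible system $G\xi\le\phi$, $\xi\in[0,1]^p$, with polynomially bounded integer data could be solved to inverse polynomial additive error in time almost linear in its number of rows, columns, and non-zero entries.*

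*Proof.* Let $T=2$. For column $j$, take unit jobs $j$ and $j'$ with $S_j\in\{0,1\}$ and $S_{j'}=S_j+1$, and put $\xi_j:=x_{j1}$. For row $k$, take a resource that is constrained in period 1 only. Job $j$ requires $G_{kj}^+$ units of it, and job $j'$ requires $G_{kj}^-$ units. One further job, fixed at time 1, requires one unit of every resource.

The load in period 1 is $(G\xi)_k+\sum_jG_{kj}^-+1$. Choose the capacity $\phi_k+\sum_jG_{kj}^-+1$, which is positive because the system is feasible. An inverse polynomial $\varepsilon$ now gives the claim. $\square$

## 5 Conclusions

For polynomially bounded data and a fixed relative tolerance on the capacities, the Lagrangian dual of resource-constrained project scheduling can be solved in time almost linear in the size of the time-expanded digraph and the resource constraints. The saving does not come from re-optimizing minimum cuts after arbitrary changes of the capacities. It comes from interleaving small changes of the multipliers with single cut steps, and from paying for each change of a multiplier with the movement that caused it. Since the argument needs no assumption on the signs of the side constraints, it applies to minimum cut problems well beyond scheduling.

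Two questions remain. One is whether $\varepsilon^{-2}$ can be lowered to $\varepsilon^{-1}$ for resource constraints, as it can for multicommodity flows. The other is practical. The algorithm uses the graph only through approximate minimum ratio cuts, so it would be worthwhile to test whether a simple heuristic for these cuts makes it competitive with subgradient optimization.
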